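# The Order of the Wasserstein Distance between Completely Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract** Two completely random measures with finite mean can be compared through the Wasserstein distance between the masses they give to a set. The known bounds are the difference of the means and the $L^1$ distance between the Lévy tails, and both can miss the true value by an unbounded factor. For any two such measures without deterministic part or fixed atoms, we determine the supremum of the distance over Borel sets up to absolute constants. The answer involves only the difference of the Lévy tails and the law of one of the measures. If one measure has nonincreasing Lévy densities, it becomes an explicit functional of the Lévy measures, while the other measure remains arbitrary. For homogeneous measures the same holds for the supremum over half-lines. On a single set we prove a general lower bound, and an upper bound of the same form when both Lévy densities are nonincreasing. We also find how much the $L^1$ bound can lose, and specialize the results to Gamma random measures.

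**Key words:** Bayesian nonparametrics, Completely random measures, Convolution semigroups, Lévy measures, Wasserstein distance.

## 1 Introduction

Many nonparametric priors are transformations of a completely random measure (CRM), whose law is specified through a Lévy intensity. To assess the effect of changing or approximating the intensity, one needs a distance between CRMs whose size can be read from the intensities. Catalano, Lijoi and Prünster [8, 9] proposed the Wasserstein distance $W$ between the masses of a half-line, maximized over half-lines. A supremum over Borel sets is used in [10]; see also [6]. If $U_1,U_2$ are the tails of the Lévy measures of the two masses, Theorem 1 of [8] can be written as

$$\Big|\int_0^\infty (U_2-U_1)\,ds\Big|\;\le\; W\;\le\;\int_0^\infty|U_2-U_1|\,ds. \tag{1}$$

The two sides agree when the tails are ordered. Otherwise (1) need not give even the order of $W$. For instance, the lower bound vanishes whenever two priors are calibrated to have the same mean.

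Later work has mostly developed the upper bound. It has been interpreted as a transport distance between Lévy measures, and extended to random vectors [7, 10] and to the law of the whole random measure [6]. Mariucci and Reiß [15] combine couplings with a Gaussian approximation of the small jumps, and give a lower bound in terms of characteristic functions. Bounds for jump diffusions are found in [4]. For the quadratic cost, optimal couplings of Lévy processes are known within the classes of Markovian and immersion couplings [12, 14]. The work closest to ours is that of Autran [1]. For infinitely divisible laws with finite variance and a Gaussian component, he approximates $W$ by the $L^1$ norm of a linear response, with a quadratic remainder whose constant depends on the Gaussian variance. CRMs have no Gaussian component.

We show that, once the supremum over sets is taken, a smoothed linear response gives the order of the distance globally and with absolute constants. No smoothness, closeness, second moment or condition on the sign of $U_2-U_1$ is needed (Theorem 2). A monotonicity condition on one of the two Lévy measures makes the answer explicit (Theorem 3). On a single set we replace the left side of (1) by a bound that is positive whenever the laws differ. When both Lévy measures satisfy the monotonicity condition, we complement it with an upper bound of the same form (Theorem 1). Finally, we prove an optimal converse to the upper bound in (1) (Theorem 4).

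Section 2 fixes the notation. The bounds are stated in Section 3 and applied to Gamma CRMs in Section 4. Section 5 contains the proofs of the general results.

## 2 Preliminaries

We write $\|\cdot\|$ for the total variation norm of a measure on $\mathbb R$, and for the $L^1$ norm of a function. The Wasserstein distance of order one between laws with distribution functions $F_1,F_2$ equals $\|F_1-F_2\|$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

Let $\mathscr L$ be the set of measures $\rho$ on $\mathbb R^+=(0,\infty)$ with $\int s\,\rho(ds)<\infty$. For $\rho\in\mathscr L$, let $P_\rho$ be the law with characteristic function $\exp\int(e^{i\xi s}-1)\rho(ds)$, and set

$$U_\rho(s)=\rho((s,\infty))\,\mathbb 1_{\{s>0\}},\qquad \psi_\rho(h)=\int\Big(1\wedge\frac{s^2}{h^2}\Big)\rho(ds),\quad h>0 .$$

The function $\psi_\rho$ is a classical measure of activity at scale $h$; see [16]. It is continuous and nonincreasing, vanishes at infinity, and satisfies $\psi_\rho(h/2)\le4\psi_\rho(h)$.

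For $\rho_1,\rho_2\in\mathscr L$ we write $U_j,\psi_j$ for $U_{\rho_j},\psi_{\rho_j}$, and $W(\rho_1,\rho_2)$ for $W(P_{\rho_1},P_{\rho_2})$. We put

$$\Delta=U_2-U_1,\qquad \psi=\psi_1+\psi_2,\qquad D(\rho_1,\rho_2)=\sup_{0<t\le1}W(t\rho_1,t\rho_2).$$

The upper bound of [8] is $\lim_{r\to\infty}\|U_1\wedge r-U_2\wedge r\|=\|\Delta\|$. In the form (1) the bounds hold on all of $\mathscr L$, as identity (6) below also shows.

All CRMs in this paper live on $\mathbb R$, have finite mean, and have neither a deterministic part nor fixed atoms. Thus $\tilde\mu(A)=\int_{\mathbb R^+\times A}s\,\mathscr N(ds,dy)$, where $\mathscr N$ is a Poisson random measure whose intensity $\nu$ satisfies $\int s\,\nu(ds,dy)<\infty$ and $\nu(\mathbb R^+\times\{y\})=0$ for all $y$. Infinite activity is not required. The law of $\tilde\mu(A)$ is $P_{\nu_A}$, where $\nu_A=\nu(\cdot\times A)$. The CRM is *homogeneous* if $\nu=\rho\otimes\alpha$.

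**Definition 1.** For a class $\mathscr C$ of Borel sets,
$$d_{\mathscr C}(\tilde\mu_1,\tilde\mu_2)=\sup_{A\in\mathscr C}W(\tilde\mu_1(A),\tilde\mu_2(A)).$$
We consider the Borel sets $\mathscr B$, the intervals $\mathscr I$ and the half-lines $\mathscr H=\{(-\infty,x]:x\in\mathbb R\}$. The distance $d_W$ of [8] is $d_{\mathscr H}$.

**Definition 2.** Let $0<\kappa\le1$. A measure $\rho\in\mathscr L$ is *$\kappa$-monotone* if there is a measure $\rho^*\le\rho$ with a nonincreasing density such that $\kappa\psi_\rho(h)\le1+\psi_{\rho^*}(h)$ for all $h>0$.

This property is preserved by convex combinations and by multiplication by $t\le1$. Every measure with a nonincreasing density is $1$-monotone. This covers all Gamma and generalized Gamma CRMs, including those whose parameters depend on the location. A measure with a nonincreasing density on some interval $(0,s_0)$, and arbitrary elsewhere, is $\kappa$-monotone with $1/\kappa=1\vee\rho([s_0,\infty))$.

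## 3 Matching Bounds for Completely Random Measures

Let $K(s)=(1-\cos s)/(\pi s^2)$ be the Fejér density, whose Fourier transform is $(1-|\xi|)_+$. We write $K_h(s)=h^{-1}K(s/h)$, and use the same convention for other kernels. Define

$$B(h)=\|\Delta*K_h\| .$$

This quantity lies between the two sides of (1). It tends to the left side as $h\to\infty$ and to the right side as $h\to0$. Our first result says how the intermediate scales should be weighted. It applies to $\tilde\mu_1(A),\tilde\mu_2(A)$ by taking $\rho_j=\nu_{j,A}$.

**Theorem 1.** *For all $\rho_1,\rho_2\in\mathscr L$,*
$$W(\rho_1,\rho_2)\ge\frac16\,\sup_{h>0}e^{-6\psi(h)}B(h).$$
*If $\rho_1$ and $\rho_2$ are both $\kappa$-monotone, then*
$$W(\rho_1,\rho_2)\le C\,\sup_{h>0}e^{-c\kappa\psi(h)}B(h).$$

Both suprema lie between the two sides of (1). Thus, up to absolute constants, the new bounds are never worse than (1). The constants in the two exponents cannot be made equal, by Remark 1 below.

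This gap disappears when one maximizes over sets, and the order of the distance can then be found for every pair. Define

$$M(\rho_1,\rho_2)=\inf_{h>0}\Big\{h+\sup_{0<t\le1}t\,\|\Delta*P_{t\rho_1}*K_h\|\Big\}.$$

For fixed $\rho_1$ and $h$, the inner supremum is a seminorm of $\rho_2-\rho_1$. The law $P_{\rho_2}$ does not appear.

**Theorem 2.** *For all $\rho_1,\rho_2\in\mathscr L$,*
$$\tfrac16\,M(\rho_1,\rho_2)\le D(\rho_1,\rho_2)\le96\,M(\rho_1,\rho_2).$$
*For any two CRMs,*
$$\tfrac16\sup_{A\in\mathscr B}M(\nu_{1,A},\nu_{2,A})\le d_{\mathscr B}(\tilde\mu_1,\tilde\mu_2)\le96\sup_{A\in\mathscr B}M(\nu_{1,A},\nu_{2,A}).$$
*If both CRMs are homogeneous, possibly with different base measures, the same holds with $\mathscr H$ in place of $\mathscr B$ and $1/18$ in place of $1/6$.*

The functional $M$ still contains the laws $P_{t\rho_1}$. They can be removed when $\rho_1$ is $\kappa$-monotone. Define

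$$N(\rho_1,\rho_2)=\sup_{h>0}\frac{B(h)}{1+\psi(h)}=\sup_{h>0}\frac{\|(U_2-U_1)*K_h\|}{1+\int(1\wedge s^2/h^2)\,(\rho_1+\rho_2)(ds)} .$$

**Theorem 3.** *For all $\rho_1,\rho_2\in\mathscr L$ one has $D\ge N/100$. If $\rho_1$ is $\kappa$-monotone and $\rho_2$ is arbitrary, then $D\le CN/\kappa$.*

*Moreover, let $\mathscr C$ be $\mathscr B$ or $\mathscr I$, or let $\mathscr C=\mathscr H$ and both CRMs be homogeneous. If $\nu_{1,A}$ is $\kappa$-monotone for every $A\in\mathscr C$, then*
$$\frac1{300}\sup_{A\in\mathscr C}N(\nu_{1,A},\nu_{2,A})\le d_{\mathscr C}(\tilde\mu_1,\tilde\mu_2)\le\frac C\kappa\sup_{A\in\mathscr C}N(\nu_{1,A},\nu_{2,A}).$$

The second Lévy measure may be finite, discrete or singular, as happens with approximations used in simulation. The two tails may cross infinitely often. For $d_W$ between nonhomogeneous CRMs we do not claim the exact order, only the bounds obtained by applying Theorem 1 to each half-line.

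The last result measures how far the upper bound in (1) can be from $D$. Note that $D(\rho_1,\rho_2)=d_W(\tilde\mu_1,\tilde\mu_2)$ when $\nu_j=\rho_j\otimes\alpha$ for a common diffuse probability $\alpha$. Put $\omega_j(\varepsilon)=\int_0^\varepsilon U_j\,ds=\int(s\wedge\varepsilon)\rho_j(ds)$.

**Theorem 4.** *For all $\rho_1,\rho_2\in\mathscr L$, writing $D=D(\rho_1,\rho_2)$,*
$$D\le\|U_2-U_1\|\le C\,\{D+\omega_1(D)\}.$$
*The second inequality is optimal for every $\rho_1$ with a nonincreasing density, at every scale: for all $\varepsilon>0$,*
$$\sup\{\|U_2-U_1\|:\ \rho_2\in\mathscr L,\ D(\rho_1,\rho_2)\le\varepsilon\}\asymp\varepsilon+\omega_1(\varepsilon).$$

*Remark 1.* On a single set, the order of $W$ is not determined by $\Delta$ and the order of $\psi$. Let $\rho(ds)=s^{-1}e^{-s}ds$ and $f_n(s)=\chi(s)\cos(ns)$, where $\chi\ge0$ is smooth, nonzero and supported in $(1,2)$. For $t\in\{1,2\}$ take $\rho_1=t\rho$ and $\rho_2=t\rho-\varepsilon f_n'\,ds$. For small $\varepsilon$ both densities are decreasing, and $\Delta=\varepsilon f_n$. By (6) below, $W/\varepsilon\to\|f_n*P_{t\rho}\|$ as $\varepsilon\to0$. This limit has order $n^{-t}$: integrate by parts $t$ times for the upper bound, and evaluate the Fourier transform at $n$ for the lower bound.

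The same example shows that a single exponent cannot serve in both bounds of Theorem 1. After division by $\varepsilon$, the functional $\sup_he^{-a\psi(h)}B(h)$ has a limit of order $n^{-2at}$, which would force $a=1/2$. Now replace $t\rho$ by $\rho_1(ds)=s^{-3/2}e^{-s}ds$, and choose $\chi$ in a Gevrey class of order less than $2$. The functional with $a=1/2$ is then $\exp\{-(8/3+o(1))\sqrt n\}$, whereas the Fourier lower bound on $W$ is $\exp\{-(\sqrt{2\pi}+o(1))\sqrt n\}$, and $\sqrt{2\pi}<8/3$.

*Remark 2.* The upper bound in Theorem 3 needs some assumption. Take $\rho_1=\lambda\delta_1$ and $\rho_2=\frac\lambda2(\delta_{1-\eta}+\delta_{1+\eta})$, with $\lambda>1$ and $\eta\le1/\lambda$. Then $B(h)\le\lambda\eta\,(1\wedge\eta/h)$, and $\psi(h)\ge\lambda$ for $h\le1$, so $N\le\eta$. On the other hand, $W$ is at least the mean distance from $\mathbb Z$ under $P_{\rho_2}$. Hence $\liminf_{\eta\to0}W/\eta\ge\mathbb E|Z_1-Z_2|\asymp\sqrt\lambda$, where $Z_1,Z_2$ are independent Poisson variables with mean $\lambda/2$. Theorem 2 does cover such lattice cases.

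## 4 Gamma Completely Random Measures

Write $\tilde\mu\sim\mathrm{Ga}(b,\alpha)$ for the CRM with intensity $s^{-1}e^{-bs}ds\,\alpha(dy)$, where $\alpha$ is finite and diffuse. Theorem 3 applies with $\kappa=1$. It gives the order of $d_{\mathscr B}$ between a Gamma CRM and any other CRM, and the order of $d_W$ between a Gamma CRM and any homogeneous CRM.

As an illustration we compare two Gamma CRMs. In [8] the distance is computed when only $b$ or only $\alpha$ changes, so that the tails are ordered. We let both change. Write $\mathrm{Kol}(\alpha_1,\alpha_2)=\sup_x|\alpha_1((-\infty,x])-\alpha_2((-\infty,x])|$.

**Theorem 5.** *Let $\tilde\mu_j\sim\mathrm{Ga}(b_j,\alpha_j)$ with $b_1\le b_2$, and let $a=\alpha_1(\mathbb R)$. Then*
$$d_W(\tilde\mu_1,\tilde\mu_2)\asymp\mathrm{Kol}\Big(\frac{\alpha_1}{b_1},\frac{\alpha_2}{b_2}\Big)+\Big(\frac1{b_1}-\frac1{b_2}\Big)\min(a,\sqrt a).$$

*Proof.* By scaling, take $b_1=1$ and $b_2=b$, and set $\eta=1-1/b$. Let $\rho_j(ds)=ab_js^{-1}e^{-b_js}ds$. By Lemma 2(b) below and Theorem 3, it suffices to show that $N(\rho_1,\rho_2)\asymp\eta\min(a,\sqrt a)$.

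We have $U_1(s)=au(s)$ and $U_2(s)=abu(bs)$, where $u$ is a decreasing probability density with mean $1/2$. Both tails dominate $au(bs)$, so $\|\Delta\|\le2a\eta$. The primitive of $\Delta$ has norm $a\eta/2$. Lemma 1(a),(b) below then give $B(h)\le2a\eta z$, where $z=1\wedge h^{-1}$. Since $\psi(h)\ge caz^2$, we obtain $N\le C\eta\min(a,\sqrt a)$.

Conversely, the imaginary part of the Fourier transform of $u$ is $\int_0^1g(\xi v)\,dv$, where $g(z)=z/(1+z^2)$. As $g'\ge12/25$ on $[0,1/2]$, we have $|\hat\Delta(\xi)|\ge ca\eta\xi$ on that interval. Thus for $h\ge1$,
$$B(h)\ge\tfrac12|\hat\Delta(1/(2h))|\ge ca\eta/h .$$
Since $\psi(h)\le2a/h^2$, the choice $h=1\vee\sqrt a$ concludes the proof. ∎

*Remark 3.* If the two mean measures coincide and $b_1<b_2$ are fixed, the bounds in (1) give $0$ and a multiple of $a$. The distance grows like $\sqrt a$.

*Remark 4.* For $\rho_1(ds)=s^{-1}e^{-s}ds$ and small $\varepsilon$, Theorem 4 shows that the largest value of the upper bound in (1) compatible with $D\le\varepsilon$ has order $\varepsilon\log(1/\varepsilon)$. For $\rho_1(ds)=s^{-1-\sigma}e^{-s}ds$ with fixed $0<\sigma<1$, it has order $\varepsilon^{1-\sigma}$.

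## 5 Proofs

Several tools below are classical: restriction algebras of Fourier transforms, the Bernstein and Jackson inequalities, Khintchine's representation of monotone densities, and the interpolation identity (6), for which see [11]. Recovering a Lévy measure by a logarithmic series is the idea of decompounding [5]. The proof of Theorem 2 is modelled on the theory of analytic semigroups. One direction adapts Yosida's power series argument [18], and the other is in the spirit of the criteria of Beurling [3] and Kato [13].

### 5.1 Auxiliary results

Write $\hat\sigma(\xi)=\int e^{i\xi s}\sigma(ds)$ and $I_h=[-1/h,1/h]$. For a function $g$ defined on $I_h$, let
$$[g]_h=\inf\{\|\sigma\|:\ \sigma\text{ a finite complex measure with }\hat\sigma=g\text{ on }I_h\}.$$
The functions of finite norm form a commutative unital Banach algebra, namely the quotient of the measure algebra by a closed ideal. The norm $[g]_h$ dominates $\sup_{I_h}|g|$ and is nonincreasing in $h$. Characteristic functions have norm at most one.

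Let $\phi(s)=\frac{3\pi}2K(s/2)^2$. This is a symmetric probability density whose Fourier transform vanishes outside $[-1,1]$. By Plancherel's identity its variance is $12$, so $\int|s|\phi(s)\,ds\le7/2$.

**Lemma 1.** *Let $f\in L^1(\mathbb R)$ and $h>0$.*

*(a) The functions $\xi$ and $|\xi|$ have norm $[\,\cdot\,]_h$ at most $1/h$.*

*(b) If $\gamma$ is a finite measure and $\hat\gamma$ vanishes outside $I_h$, then $\|f*\gamma\|\le\|\gamma\|\,[\hat f]_h$. Moreover $\|f*K_h\|\le[\hat f]_h\le2\|f*K_{h/2}\|$.*

*(c) If the distributional derivative $f'$ is a finite measure, then $\|f-f*\phi_h\|\le\frac72h\|f'\|$, and hence $\|f\|\le[\hat f]_h+\frac72h\|f'\|$.*

*Proof.* For (a), rescale the following expansions on $[-1,1]$. In each, the coefficients have absolute sum one.
$$\xi=\frac8{\pi^2}\sum_{k\ge0}\frac{(-1)^k\sin((2k+1)\pi\xi/2)}{(2k+1)^2},\qquad|\xi|=\frac12-\frac4{\pi^2}\sum_{k\ge0}\frac{\cos((2k+1)\pi\xi)}{(2k+1)^2}.$$
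For (b), if $\hat\sigma=\hat f$ on $I_h$ then $f*\gamma=\sigma*\gamma$. This proves the first two inequalities. The third holds because $1/\widehat{K_{h/2}}=\sum_{n\ge0}(h|\xi|/2)^n$ on $I_h$, and this series has norm at most $2$ by (a). Part (c) follows from $\|f-f(\cdot-y)\|\le|y|\,\|f'\|$ and (b). ∎

The next lemma relates the suprema over sets to $D$.

**Lemma 2.** *(a) For any two CRMs, $d_{\mathscr B}=\sup_{A\in\mathscr B}D(\nu_{1,A},\nu_{2,A})$.*

*(b) Let $\nu_j=\rho_j\otimes\alpha_j$, normalized so that $\int s\,\rho_j(ds)=1$, and let $m=\alpha_1(\mathbb R)$. Then*
$$d_W\le\sup_{A\in\mathscr H}D(\nu_{1,A},\nu_{2,A})\le\mathrm{Kol}(\alpha_1,\alpha_2)+D(m\rho_1,m\rho_2)\le3d_W .$$

*Proof.* (a) The inequality $\le$ is trivial. For the converse fix $A$, $t\in(0,1]$ and $\varepsilon>0$. Choose a compact interval $E\subset\mathbb R^+$ with $\int_{E^c}s\,\nu_{j,A}(ds)\le\varepsilon$ for $j=1,2$. Split $E$ into finitely many intervals $E_k$ of length at most $\eta$, where $\eta\,\nu_{j,A}(E)\le\varepsilon$ for $j=1,2$.

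The measures $\nu_j(E_k\times\cdot)$ are finite and nonatomic. By Lyapunov's theorem [17, Theorem 5.5], a finite family of such measures has convex range. So there is a Borel set $A'\subset A$ with $\nu_{j,A'}(E_k)=t\nu_{j,A}(E_k)$ for all $j,k$. The tails of $\nu_{j,A'}$ and $t\nu_{j,A}$ are then within $3\varepsilon$ in $L^1$. By (1), $W(t\nu_{1,A},t\nu_{2,A})\le d_{\mathscr B}+6\varepsilon$.

(b) Let $A_j(x)=\alpha_j((-\infty,x])$. By (1), $\mathrm{Kol}(\alpha_1,\alpha_2)\le d_W$ and $W(u\rho_j,v\rho_j)=|u-v|$. Hence, for $t\le1$,
$$\big|W(tA_1(x)\rho_1,tA_2(x)\rho_2)-W(tA_1(x)\rho_1,tA_1(x)\rho_2)\big|\le\mathrm{Kol}(\alpha_1,\alpha_2).$$
This gives the second inequality, and the first is trivial. The function $A_1$ takes every value in $(0,m)$, and $u\mapsto W(u\rho_1,u\rho_2)$ is continuous. So the case $t=1$ gives $D(m\rho_1,m\rho_2)\le d_W+\mathrm{Kol}(\alpha_1,\alpha_2)\le2d_W$. ∎

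**Lemma 3.** *Let $\rho_1,\rho_2\in\mathscr L$ and $h>0$. If*
$$[\hat\Delta]_h\le h\,(1+\psi(h))/7, \tag{2}$$
*then $\psi(h)\le1+30\,\psi_j(h)$ for $j=1,2$.*

*Proof.* Let
$$\theta_j=h\int_0^{1/h}\!\!\int(1-\cos\xi s)\,\rho_j(ds)\,d\xi=\int\Big(1-\frac{\sin(s/h)}{s/h}\Big)\rho_j(ds).$$
Since $\frac17(1\wedge u^2)\le1-\frac{\sin u}u\le2(1\wedge u^2)$, we have $\psi_j(h)/7\le\theta_j\le2\psi_j(h)$. The identity
$$i\xi\,\hat U_\rho(\xi)=\int(e^{i\xi s}-1)\rho(ds) \tag{3}$$
gives $|\theta_1-\theta_2|\le[\hat\Delta]_h/(2h)$. Therefore
$$\psi(h)\le15\psi_j(h)+\frac7{2h}[\hat\Delta]_h\le15\psi_j(h)+\frac{1+\psi(h)}2 .\qquad∎$$

Monotonicity enters the upper bounds only through the next lemma.

**Lemma 4.** *Let $\rho$ be $\kappa$-monotone and $\beta=\kappa/1600$.*

*(a) For every $h>0$ there is a signed measure $\sigma$ with $\hat\sigma=\hat P_\rho$ outside $I_h$ and $\|\sigma\|\le3e^{-\beta\psi_\rho(h)}$.*

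*(b) For every $f\in L^1(\mathbb R)$ and $H>0$,*
$$[\hat f\hat P_\rho]_H\le24\sup_{h\ge H}e^{-\beta\psi_\rho(h)/2}\,[\hat f]_h . \tag{4}$$

*Proof.* (a) Take $\rho^*$ as in Definition 2 and let $n=\lfloor\psi_{\rho^*}(h)/1600\rfloor$. Then $e^{-n}\le3e^{-\beta\psi_\rho(h)}$, so it suffices to achieve $\|\sigma\|\le e^{-n}$. If $n=0$, take $\sigma=P_\rho$.

If $n\ge1$, let $R=P_{\rho^*/n}$. Let $\ell$ be the right-continuous density of $\rho^*$, and put $\pi(dv)=-v\,d\ell(v)$. Then $\rho^*$ is the mixture under $\pi$ of the uniform laws on $(0,v)$. So $R$ is the law of $\sum_kV_kY_k$, where $(V_k)$ is a Poisson process with intensity $\pi/n$ and the $Y_k$ are independent uniform variables on $(0,1)$. The variable $Z=\sum_k1\wedge(V_k/h)^2$ has finite mean $\lambda\ge\psi_{\rho^*}(h)/n\ge1600$ and variance at most $\lambda$. Thus $\mathbb P(Z<\lambda/2)\le4/\lambda$.

Condition on $(V_k)$. The density $f$ of a partial sum $\sum_{k\le m}V_kY_k$ is log-concave, so $\|f'\|=2\sup f$. Ball's theorem [2] states that hyperplane sections of a unit cube have volume at most $\sqrt2$. Equivalently, $\sup f\le\sqrt2\,(\sum_{k\le m}V_k^2)^{-1/2}$. Apply Lemma 1(c), convolve with the law of the remaining terms, and let $m$ increase. The conditional law $R_V$ of the full sum then satisfies
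$$\|R_V-R_V*\phi_h\|\le\min(2,\,10/\sqrt Z).$$
Taking expectations,
$$\|R-R*\phi_h\|\le8/\lambda+10\sqrt{2/\lambda}<1/e .$$
The measure $\sigma=(R-R*\phi_h)^{*n}*P_{\rho-\rho^*}$ has the required properties.

(b) Let $S$ be the supremum in (4) and $n=\lfloor\beta\psi_\rho(H)\rfloor$. Choose $h_1>\dots>h_n\ge H$ with $\beta\psi_\rho(h_k)=k$. Let $\sigma_k$ be given by (a) at $h_k$, and let $\sigma_0=P_\rho$. Then
$$P_\rho=\sum_{k=1}^n(\sigma_{k-1}-\sigma_k)+\sigma_n .$$
The $k$th difference has norm at most $12e^{-k}$, and its transform vanishes outside $I_{h_k}$. By Lemma 1(b),
$$[\hat f\hat P_\rho]_H\le\sum_{k=1}^n12e^{-k}\,Se^{k/2}+3e^{-n}\,Se^{(n+1)/2}\le24S.\qquad∎$$

From now on fix $\rho_1,\rho_2\in\mathscr L$. Let $G_t$ be the distribution function of $P_{t\rho_1}$ minus that of $P_{t\rho_2}$. Then $\|G_t\|=W(t\rho_1,t\rho_2)$ and $\|G_t'\|\le2$. Put
$$p_t=\hat P_{t\rho_1}=e^{it\xi\hat U_1},\qquad J_t=\frac{e^{it\xi\hat\Delta}-1}{i\xi}=\sum_{n\ge1}\frac{t^n}{n!}(i\xi)^{n-1}\hat\Delta^n .$$
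By Lemma 1(a), the series converges in every norm $[\,\cdot\,]_h$. From $i\xi\hat G_t=\hat P_{t\rho_2}-\hat P_{t\rho_1}$ and (3) we obtain
$$\hat G_t=p_tJ_t,\qquad J_{2t}=2J_t+i\xi J_t^2 . \tag{5}$$
Since $J_1=\hat\Delta\int_0^1e^{i\theta\xi\hat\Delta}d\theta$, we also have
$$G_1=\int_0^1\Delta*P_{(1-\theta)\rho_1+\theta\rho_2}\,d\theta . \tag{6}$$

### 5.2 Proof of Theorem 1

*Lower bound.* Fix $h$, and write $\psi=\psi(h)$ and $W=W(\rho_1,\rho_2)$. By symmetry assume $\psi_1(h)\le\psi/2$.

Split $U_j=U_j^-+U_j^+$, where $U_j^-$ and $U_j^+$ are the tails of the restrictions of $\rho_j$ to $(0,h]$ and $(h,\infty)$. We have
$$\int_0^se^{i\xi u}du=s+i\xi\int_0^s(s-u)e^{i\xi u}du .$$
Integrating against $\rho_j$ over $(0,h]$ and using Lemma 1(a), we get
$$\hat U_j^-=m_j+r_j,\qquad m_j\in\mathbb R,\qquad[r_j]_h\le\frac1{2h}\int_{(0,h]}s^2\rho_j(ds). \tag{7}$$
Also $\|(U_j^+)'\|\le2\rho_j((h,\infty))$. Hence $[i\xi(\hat U_1-m_1)]_h\le2\psi_1(h)\le\psi$. Since $e^{-i\xi m_1}$ has norm one, $[1/p_1]_h\le e^\psi$. By (5),
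$$[J_1]_h\le w:=e^\psi W .$$

Let $H=\max(h,2w)$, so that $[i\xi J_1]_H\le1/2$. On $I_H$, the function $i\xi\hat\Delta$ and the principal logarithm of $1+i\xi J_1$ are continuous logarithms of the same function. Both vanish at $0$, so they coincide. Thus $\hat\Delta=\sum_{n\ge1}(-i\xi)^{n-1}J_1^n/n$ on $I_H$, and
$$[\hat\Delta]_H\le2w .$$

If $H=h$, this bounds $[\hat\Delta]_h$. Suppose instead that $H=2w>h$, and put $\Delta^\pm=U_2^\pm-U_1^\pm$. By (7), $\hat\Delta^-=m+r$ with $m\in\mathbb R$ and $[r]_h\le H\psi/2$. Moreover $\|(\Delta^+)'\|\le2\psi$, so $|\hat\Delta^+(1/H)|\le2H\psi$. Evaluating $\hat\Delta$ at $1/H$ gives $|m|\le H+\frac52H\psi$, and therefore
$$[\hat\Delta^-]_h\le H(1+3\psi).$$
By Lemma 1(c),
$$\|\Delta^+\|\le[\hat\Delta]_H+[\hat\Delta^-]_H+7H\psi\le H(2+10\psi).$$
In both cases,
$$B(h)\le[\hat\Delta]_h\le(6+26\psi)\,e^\psi W\le6e^{6\psi}W .$$

*Upper bound.* Let $\beta$ be as in Lemma 4, let $a=\beta/480$, and put $S=\sup_he^{-a\psi(h)}[\hat\Delta]_h$. Lemma 1(b) and $\psi(h/2)\le4\psi(h)$ give
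$$S\le2\sup_he^{-a\psi(h)/4}B(h).$$
So it suffices to prove $W\le CS$.

Let $E$ be the set of $h$ at which (2) fails. It is contained in $(0,7\|\Delta\|)$. If $E\ne\emptyset$, choose $h_*\in E$ such that $H:=2h_*>\sup E$. If $E=\emptyset$, let $H>0$ be arbitrary. By Lemma 3,
$$\min_j\psi_j(h)\ge(\psi(h)-1)/30\qquad\text{for all }h\ge H. \tag{8}$$
Each measure $(1-\theta)\rho_1+\theta\rho_2$ is $\kappa$-monotone. So (4), (6) and (8) give $[\hat G_1]_H\le CS$.

Fix a Schwartz function $V$ with $\hat V=1$ on $[-1/2,1/2]$ and $\hat V=0$ outside $[-1,1]$. By Lemma 1(b), $\|G_1*V_H\|\le CS$. The remaining part is
$$G_1-G_1*V_H=(P_{\rho_1}-P_{\rho_2})*\Phi,\qquad\Phi(s)=\mathbb 1_{\{s\ge0\}}-\int_{-\infty}^sV_H(u)\,du .$$
Here $\|\Phi\|\le CH$ and $\hat\Phi=0$ on $I_{2H}$. If $E=\emptyset$, we conclude by letting $H\to0$.

Otherwise, $P_{\rho_j}*\Phi$ is unchanged when $P_{\rho_j}$ is replaced by the measure of Lemma 4(a) at scale $2H=4h_*$. We use (8), the inequality $\psi(4h_*)\ge\psi(h_*)/16$, and $h_*<7[\hat\Delta]_{h_*}$, which holds because $h_*\in E$. They give
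$$\|P_{\rho_j}*\Phi\|\le Ch_*e^{-\beta\psi_j(4h_*)}\le C[\hat\Delta]_{h_*}e^{-a\psi(h_*)}\le CS.\qquad∎$$

### 5.3 Proof of Theorem 2

*Lower bound.* If $D=0$, then $\Delta=0$ and $M=0$. Otherwise let $h=4D$ and
$$g_k=\sup_{0<t\le1}2^k\,[p_t\,J_{2^{-k}t}]_h,\qquad k\ge0 .$$
The first identity in (5) gives $g_0\le D$. The second identity, together with $p_t=p_{t/2}^2$, gives
$$2^{k+1}p_tJ_{2^{-k-1}t}=2^kp_tJ_{2^{-k}t}-2^k\,i\xi\,\big(p_{t/2}\,J_{2^{-k}(t/2)}\big)^2 .$$
Taking norms,
$$g_{k+1}\le g_k+2^{-k}g_k^2/h .$$
Let $\gamma_k=2D/(1+2^{-k})$. Then $\gamma_0=D$ and $1/\gamma_{k+1}=1/\gamma_k-2^{-k}/h$, so
$$\gamma_{k+1}=\frac{\gamma_k}{1-2^{-k}\gamma_k/h}\ge\gamma_k+2^{-k}\gamma_k^2/h .$$
By induction, $g_k\le\gamma_k\le2D$ for all $k$.

The series defining $J$ shows that $2^kJ_{2^{-k}t}\to t\hat\Delta$ in the norm $[\,\cdot\,]_h$. Hence, for all $t\le1$,
$$t\,\|\Delta*P_{t\rho_1}*K_h\|\le t\,[p_t\hat\Delta]_h\le2D .$$
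It follows that $M\le4D+2D=6D$.

*Upper bound.* We first prove that, for $H>0$,
$$\sup_{0<t\le1}t\,[p_t\hat\Delta]_H\le H/6\quad\Longrightarrow\quad D\le8H . \tag{9}$$
In the series for $p_tJ_t$, write $p_t\hat\Delta^n=(p_{t/n}\hat\Delta)^n$. Since $n^n/n!\le e^n$,
$$[\hat G_t]_H\le\sum_{n\ge1}\frac{t^n}{n!}\,H^{1-n}\Big(\frac{nH}{6t}\Big)^n\le H\sum_{n\ge1}(e/6)^n\le H .$$
Lemma 1(c) now gives $\|G_t\|\le H+7H$, which proves (9).

Given $h>0$, let $S=\sup_{t\le1}t\|\Delta*P_{t\rho_1}*K_h\|$ and $H=\max(2h,12S)$. By Lemma 1(b), $t[p_t\hat\Delta]_H\le2S\le H/6$ for all $t\le1$. So $D\le8H\le96(h+S)$, and we take the infimum over $h$.

The statements about CRMs follow from Lemma 2. ∎

### 5.4 Proof of Theorem 3

*Lower bounds.* Fix $h$ and apply Theorem 1 to $t\rho_1,t\rho_2$, with $t=1/(6+6\psi(h))$. This gives $D\ge tB(h)/(6e)$. Since $36e<100$, we get $D\ge N/100$. For $\mathscr C=\mathscr H$ we conclude by Lemma 2(b).

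For $\mathscr C=\mathscr B$ or $\mathscr I$, fix $A\in\mathscr C$ and $h>0$. Write $\psi_A,B_A$ for the quantities $\psi(h),B(h)$ of the pair $\nu_{1,A},\nu_{2,A}$. The set function $A\mapsto\psi_A$ is a finite diffuse measure. Intersecting $A$ with consecutive intervals, we can therefore split it into $n\le6(1+\psi_A)$ sets $A_k\in\mathscr C$ with $\psi_{A_k}\le1/6$. Since $\Delta$ is additive in the set, Theorem 1 gives
$$B_A\le\sum_kB_{A_k}\le6en\,d_{\mathscr C}\le100\,(1+\psi_A)\,d_{\mathscr C}.$$

*Upper bounds.* We may assume $N>0$, since otherwise $\Delta=0$. By Lemma 1(b),
$$[\hat\Delta]_h\le2B(h/2)\le8N(1+\psi(h)).$$
So (2) holds for $h\ge56N$, and Lemma 3 gives
$$[\hat\Delta]_h\le240\,N\,(1+\psi_1(h))\qquad\text{for all }h\ge56N. \tag{10}$$
Monotonicity has not been used so far.

Now apply (4) to the $\kappa$-monotone measure $t\rho_1$. For $t\le1$ and $H\ge56N$,
$$t\,[p_t\hat\Delta]_H\le CN\sup_{z\ge0}(1+z)e^{-\beta z/2}\le C'N/\kappa .$$
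Taking $H=\max(56N,\,6C'N/\kappa)$ in (9) gives $D\le CN/\kappa$. The bound on $d_{\mathscr C}$ follows because $W\le D$. ∎

### 5.5 Proof of Theorem 4

*The inequalities.* The first one follows from (1). For the second, assume $D>0$ and let $h=5600D$. By Theorem 3, $h\ge56N$. From (10) and $h\psi_1(h)\le\omega_1(h)$ we get
$$\|\Delta*\phi_h\|\le[\hat\Delta]_h\le5\,(h+\omega_1(h)).$$

Let $Y$ have density $\phi$, and set $e_j=\mathbb E\,\omega_j(h|Y|)$. Since $U_j=\int\mathbb 1_{(0,s)}\,\rho_j(ds)$, we have $\|U_j-U_j(\cdot-y)\|\le2\omega_j(|y|)$. Hence $\|U_j-U_j*\phi_h\|\le2e_j$. By the symmetry of $\phi$,
$$\int_{-\infty}^0U_j*\phi_h\,ds=e_j/2,$$
so $|e_1-e_2|\le2\|\Delta*\phi_h\|$. Therefore
$$\|\Delta\|\le\|\Delta*\phi_h\|+2e_1+2e_2\le5\|\Delta*\phi_h\|+4e_1 .$$
The function $\omega_1$ is nondecreasing and concave, with $\omega_1(0)=0$. So $e_1\le\omega_1(7h/2)$, and $\omega_1(Lx)\le L\omega_1(x)$ for $L\ge1$. This yields $\|\Delta\|\le C\{D+\omega_1(D)\}$.

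*Optimality.* The upper bound on the supremum follows from what we have just proved. The choice $\rho_2=\rho_1+\delta_\varepsilon$ gives $D\le\|\Delta\|=\varepsilon$. It remains to obtain the term $\omega_1(\varepsilon)$.

Let $\ell$ be the nonincreasing density of $\rho_1$, and let $\eta>0$. Partition $\mathbb R^+$ into the cells $(2^{-k-1}\eta,2^{-k}\eta]$, $k\ge0$, and $(k\eta,(k+1)\eta]$, $k\ge1$. For $s$ in a cell $E$ we have $|E|\le s\wedge\eta\le2|E|$.

On each cell of positive mass, replace $\rho_1$ by its two-point Gauss quadrature. This is a positive measure on two points of the cell with the same moments of orders $0$, $1$ and $2$. Call the resulting measure $\rho_2$; it belongs to $\mathscr L$. Then $\Delta=\sum_E\Delta_E$, where $\Delta_E$ vanishes outside $E$ and $\|\Delta_E\|\le|E|\rho_1(E)$.

By (3) and Taylor's formula at the left endpoint $l$ of $E$,
$$\hat\Delta_E=(i\xi)^2\int_E\int_l^s\frac{(s-u)^2}2\,e^{i\xi u}\,du\;(\rho_2-\rho_1)(ds).$$
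Thus $[\hat\Delta_E]_h\le|E|^3\rho_1(E)/h^2$, and
$$B(h)\le\sum_E|E|\,\rho_1(E)\Big(1\wedge\frac{|E|^2}{h^2}\Big)\le\eta\,\psi_1(h).$$
So $N\le\eta$, and Theorem 3 gives $D\le C_0\eta$ for an absolute constant $C_0\ge1$.

On the other hand, $\|\Delta_E\|$ is the cost of transporting $\rho_1|_E$ to a measure on two points. The integral over $E$ of the distance to two given points is at least $|E|^2/8$. Hence
$$\|\Delta_E\|\ge\ell(\sup E)\,|E|^2/8 .$$
The cell $E'$ immediately to the right of $E$ has $|E'|\le2|E|$, so
$$\int_{E'}(s\wedge\eta)\,\rho_1(ds)\le2|E'|^2\,\ell(\sup E)\le64\|\Delta_E\| .$$
Every cell is the right neighbour of exactly one cell. Summing gives $\|\Delta\|\ge\omega_1(\eta)/64$. With $\eta=\varepsilon/C_0$ we obtain $D\le\varepsilon$ and $\|\Delta\|\ge\omega_1(\varepsilon)/(64C_0)$. ∎

## References

1. Autran, A.: Second-order Wasserstein response for Lévy laws. arXiv:2610.01411 (2026)
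2. Ball, K.: Cube slicing in $\mathbb R^n$. Proc. Amer. Math. Soc. **97**, 465–473 (1986)
3. Beurling, A.: On analytic extension of semigroups of operators. J. Funct. Anal. **6**, 387–400 (1970)
4. Breton, J.-C., Privault, N.: Wasserstein distance estimates for jump-diffusion processes. Stochastic Process. Appl. **172**, 104334 (2024)
5. Buchmann, B., Grübel, R.: Decompounding: an estimation problem for Poisson random sums. Ann. Statist. **31**, 1054–1074 (2003)
6. Catalano, M., Lavenant, H.: Merging rate of opinions via optimal transport on random measures. arXiv:2305.06116 (2023)
7. Catalano, M., Lavenant, H., Lijoi, A., Prünster, I.: A Wasserstein index of dependence for random measures. J. Amer. Statist. Assoc. **119** (2024). arXiv:2109.06646
8. Catalano, M., Lijoi, A., Prünster, I.: Bayesian model comparison based on Wasserstein distances. In: Smart Statistics for Smart Applications, Book of Short Papers SIS2019. Pearson (2019)
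9. Catalano, M., Lijoi, A., Prünster, I.: Approximation of Bayesian models for time-to-event data. Electron. J. Statist. **14**, 3366–3395 (2020)
10. Catalano, M., Lijoi, A., Prünster, I.: Measuring dependence in the Wasserstein distance for Bayesian nonparametric models. Ann. Statist. **49**, 2916–2947 (2021)
11. Houdré, C., Pérez-Abreu, V., Surgailis, D.: Interpolation, correlation identities, and inequalities for infinitely divisible variables. J. Fourier Anal. Appl. **4**, 651–668 (1998)
12. Kang, W. Y., Lim, T. S.: On optimal Markovian couplings of Lévy processes. arXiv:2509.23086 (2025)
13. Kato, T.: A characterization of holomorphic semigroups. Proc. Amer. Math. Soc. **25**, 495–498 (1970)
14. Lim, T. S., Ooi, R. S.: Optimal couplings of Lévy processes in the class of immersion couplings. arXiv:2606.24290 (2026)
15. Mariucci, E., Reiß, M.: Wasserstein and total variation distance between marginals of Lévy processes. Electron. J. Statist. **12**, 2482–2514 (2018)
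16. Pruitt, W. E.: The growth of random walks and Lévy processes. Ann. Probab. **9**, 948–956 (1981)
17. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill (1991)
18. Yosida, K.: On the differentiability of semi-groups of linear operators. Proc. Japan Acad. **34**, 337–340 (1958)
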